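# THE SPARSITY THRESHOLD FOR RANDOM PROJECTION F-TESTS IN HIGH-DIMENSIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear model with more covariates than observations can be tested by applying the F-test to $k$ random combinations of the covariates. We determine how sparse these combinations can be without losing power relative to the normal projection. Suppose the errors are normal and $k$ is proportional to the sample size. The design may be normal with any covariance matrix, or fixed and arbitrary under local alternatives. We show that hashing each covariate into $\zeta$ of $\{1+o(1)\}k$ combinations gives asymptotically at least the power of the normal projection, however slowly $\zeta$ diverges. This holds uniformly in the dimension, the covariance matrix, and the coefficients. For normal designs with at least $3k$ covariates, no data-independent projection with bounded $\zeta$ has this property, and the usual sparse projection with independent entries can lose all its power below $\log k$ entries per covariate. For these designs and slowly growing $\zeta$, the hashed test is also consistent against some alternatives at which the normal projection has trivial power. The proofs rest on an inverse Wishart-type bound that holds at a sparsity independent of all dimensions. This bound also yields the Gaussian error constant in randomized low-rank approximation.

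*Key words and phrases:* High-dimensional inference, hypothesis testing, low-rank approximation, matrix supermartingale, sparse random projection.

## 1. Introduction

In many regression problems, the covariates far outnumber the observations. Consider the model

$$y_i=\alpha_0+x_i^\top\beta+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $x_i\in\mathbb R^p$ and the errors have variance $\sigma^2$, and the problem of testing

$$H_0:\beta=0\quad\text{versus}\quad H_1:\beta\ne0.\tag{1.2}$$

The F-test is undefined when $p\ge n$. Following the two-sample test of Lopes, Jacob and Wainwright (2011), Li, Kim and Wei (2020) and Liu, Zhao and Huang (2023) applied it to $P^\top x_i$, where $P$ is a $p\times k$ normal matrix. This projection costs order $npk$ operations. Liu, Zhao and Huang (2023) also used the much cheaper sparse projection of Li, Hastie and Church (2006), and found no loss of power in simulations. Their theory covers only normal projections. Because the appeal of their test is that it places no condition on the covariance matrix, we ask which sparse projections keep its power for *every* covariance matrix.

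For dense projections, the retained signal is described by a ridge formula; see Dereziński et al. (2020) and LeJeune et al. (2024). Dereziński et al. (2021) obtained related formulas for sparse projections that depend on the data. Data-independent sparse projections are usually studied through their extreme singular values on a subspace of dimension $r$ (Nelson and Nguyen (2013)). Let $\zeta$ be the number of nonzero entries in each row of $P$, and let $k$ be proportional to $r$. Chenakkod et al. (2024) controlled both extreme singular values for polylogarithmic $\zeta$. Tropp (2025) and Camaño et al. (2025) controlled the smallest one for $\zeta$ of order $\log r$, and the latter authors reported that a small constant works in practice. Tikhomirov (2026) and Beretta et al. (2026) continue this line of work. The second of these papers is the closest to ours, as it studies the injectivity of the projection used here. Yang (2026) asks when sketches attain Gaussian accuracy in the randomized singular value decomposition.

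Extreme singular values do not determine the power. Even for normal projections, they give the constant $(1-\sqrt{r/k})^{-2}$ where the power calculation needs $(1-r/k)^{-1}$. In this paper, we prove that a hashed projection attains the second constant, to any prescribed accuracy, with $\zeta$ independent of $p$, $k$, $r$, and the subspace. We know of no earlier result of this kind. For normal errors and the designs described in the abstract, it follows that any diverging sparsity preserves the power, at the price of $o(k)$ extra columns. We also show that bounded sparsity never does so uniformly.

Section 2 defines the tests. Section 3 gives the main results, and Section 4 extends them to partial regression coefficients. Section 5 treats low-rank approximation, and Section 6 concludes. The Supplementary Material contains all proofs.

## 2. Test Statistic

Let $X_c$ and $y_c$ be the centered design matrix and response. Draw $P\in\mathbb R^{p\times k}$ independently of the data, with $k<n-1$, and let $H_k$ be the hat matrix of $X_cP$. If $X_cP$ has rank less than $k$, we first append centered, independent standard normal columns until the rank is $k$. The statistic is

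$$T_n=\frac{y_c^\top H_ky_c/k}{y_c^\top(I-H_k)y_c/(n-1-k)}.\tag{2.1}$$

We reject $H_0$ when $T_n$ exceeds the upper $\alpha$-quantile of $F_{k,n-1-k}$. With normal errors, the size is exactly $\alpha$. We compare three projections.

- **RP.** The entries of $P$ are independent $\mathcal N(0,1/k)$ variables.
- **S-RP.** The entries are independent. They equal $\pm\sqrt{l/k}$ with probability $1/(2l)$ each, and are zero otherwise. The recommended choice is $l=\sqrt p$.
- **H-RP.** Let $k=\zeta b$. A *hashing block* is a $p\times b$ matrix with independent rows, each having one random sign in a uniformly chosen position and zeros elsewhere. Set $P=\zeta^{-1/2}(C_1,\dots,C_\zeta)$, with independent hashing blocks $C_t$.

The hashed projection H-RP is the block construction of Kane and Nelson (2014), also called the SparseStack. Applying it costs order $np\zeta$ operations.

For a positive semidefinite matrix $\Sigma$, the *retained signal* is

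$$\Delta^2(P)=\beta^\top\Sigma P(P^\top\Sigma P)^{+}P^\top\Sigma\beta,$$

where $+$ denotes the pseudoinverse. We compare it with a deterministic quantity. If $\operatorname{rank}\Sigma>r$, define

$$\mathcal S(r)=\beta^\top\Sigma^2(\Sigma+\lambda I)^{-1}\beta,\qquad\text{where }\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}=r.\tag{2.2}$$

Otherwise, let $\mathcal S(r)=\beta^\top\Sigma\beta$. The function $\mathcal S$ is nondecreasing.

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms, and $\preceq$ for the semidefinite order.

## 3. Main Results

### 3.1. Retained signal

**Assumption 1.** *One of the following holds.*

*P1. $P$ is a hashed projection and $\zeta\to\infty$, with $b\ge1$ arbitrary.*

*P2. The entries of $\sqrt kP$ are i.i.d., with mean zero, variance one, and fourth moment $l$, and $k/\{l\log(2l)\}\to\infty$.*

Condition P1 is our main concern. Condition P2 covers RP, and covers S-RP when $k/l\gg\log k$.

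**Theorem 1.** *Suppose Assumption 1 holds, and fix $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. Let $V\in\mathbb R^{p\times m}$ satisfy $\|V\|\le1$ and $\|V\|_F^2\le(1-\varepsilon-\delta)k$, let $B\succeq0$, and put*

$$M(V)=V^\top PP^\top V+\varepsilon(I-V^\top V).$$

*Then, with probability tending to one, $M(V)$ is invertible and*

$$\operatorname{tr}\{BM(V)^{-1}\}\le(1+\delta)\,\varepsilon^{-1}\operatorname{tr}B.$$

*The convergence is uniform in $p$, $m$, and the deterministic matrices $V$ and $B$. Under P1, it is also uniform in $b$.*

For example, let $V$ have $r$ orthonormal columns, with $r/k$ bounded away from one. For each unit vector $\phi$, the theorem gives

$$\phi^\top(V^\top PP^\top V)^{-1}\phi\le\frac{1+o_P(1)}{1-r/k},$$

which is the inverse Wishart constant. By uniformity, any fixed accuracy and confidence level are reached at a fixed $\zeta$.

The proof starts from the ridge term $\varepsilon V^\top V$ and exchanges it, a little at a time, for blocks of $P$. This uses the barrier idea of Batson, Spielman and Srivastava (2012), in the randomized form of Srivastava and Vershynin (2013). On its own, the exchange needs order $\log k$ blocks to remove the ridge term. The next lemma is the main new step. It shows that two hashing blocks shrink a small ridge term by a power of $b$.

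**Lemma 1.** *There are absolute constants $b_0,c_0,C_0>0$ with the following property. Let $C_1,C_2$ be independent hashing blocks with $b\ge b_0$, and put $\eta=b^{-1/10}$. Suppose $D=V^\top V\preceq I$ and $d=\operatorname{tr}D\le c_0b$. Write $W_t=V^\top C_tC_t^\top V$. Then there is a measurable function $\theta\in[0,1]$ of $(V,C_1,C_2)$ such that*

$$E(1-\theta)\le C_0d/b,\qquad E\big[\theta\{I-(1-4\eta)D+W_1+W_2\}^{-1}\big]\preceq I.$$

We now compare the retained signals.

**Theorem 2.** *Fix $\delta\in(0,1)$. The following hold with probability tending to one, uniformly in $p$, $\Sigma$, and $\beta$.*

*(a) Under Assumption 1, $\Delta^2(P)\ge(1-\delta)\,\mathcal S((1-\delta)k)$.*

*(b) For the normal projection with $k\to\infty$, $\Delta^2(P)\le\mathcal S((1+\delta)k)$.*

The error in (a) is relative. This matters because the test can have nontrivial power while retaining a vanishing fraction of $\beta^\top\Sigma\beta$.

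### 3.2. Asymptotic power function

**Assumption 2.** *The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design, and $k/n\to\rho\in(0,1)$.*

**Assumption 3.** *One of the following holds.*

*D1. The $x_i$ are i.i.d. normal with an arbitrary covariance matrix $\Sigma$.*

*D2. The design is fixed and arbitrary, $\Sigma=X_c^\top X_c/n$, and $\beta^\top\Sigma\beta/\sigma^2\le Cn^{-1/2}$ for a fixed $C$.*

Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution function $\Phi$. Define

$$\pi_n(s)=\begin{cases}\Phi\Big(-z_\alpha+\sqrt{\dfrac{n(1-\rho)}{2\rho}}\,\dfrac{s}{\sigma^2+\beta^\top\Sigma\beta}\Big)&\text{under D1},\\[3mm]\Phi\Big(-z_\alpha+\sqrt{\dfrac{n}{2\rho(1-\rho)}}\,\dfrac{s-\rho\beta^\top\Sigma\beta}{\sigma^2}\Big)&\text{under D2}.\end{cases}$$

Let $\Psi_k$ denote the power of the test with $k$ columns, averaged over $P$. A superscript indicates the projection.

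**Theorem 3.** *Suppose Assumptions 2 and 3 hold, and fix $\delta\in(0,1)$. For every projection satisfying Assumption 1,*

$$\Psi_k\ge\pi_n\{\mathcal S((1-\delta)k)\}-o(1).$$

*For the normal projection, we also have*

$$\Psi_k^{RP}\le\pi_n\{\mathcal S((1+\delta)k)\}+o(1).$$

*Both remainders are uniform in $p$ and in all designs and parameters allowed by Assumption 3.*

The normal projection satisfies both bounds, so its power is described without a tail eigenvalue condition. Letting $\delta$ decrease slowly gives our main statistical conclusion.

**Corollary 1.** *Suppose Assumptions 2 and 3 hold, $\zeta\to\infty$, and $\zeta=o(n)$. There are multiples $k'$ of $\zeta$, depending only on the sequences $k$ and $\zeta$, such that $k'/k\to1$ and*

$$\liminf_{n\to\infty}\ \inf\big(\Psi_{k'}^{H\text{-}RP}-\Psi_k^{RP}\big)\ge0.$$

*The infimum is over all $p$ and all designs and parameters allowed by Assumption 3.*

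### 3.3. Choice of $\zeta$

The condition $\zeta\to\infty$ cannot be removed by changing the construction.

**Theorem 4.** *Suppose Assumption 2 and D1 hold, $p\ge3k$, and $k'/k\to1$. In each case below, there is a sequence of alternatives with $\Psi_k^{RP}\to1$ along which the stated conclusion holds.*

*(a) Let $\zeta$ be fixed, and let $P$ be any data-independent random $p\times k'$ matrix with at most $\zeta p$ nonzero entries in expectation. Then $\limsup\Psi_{k'}\le1-(1-\alpha)e^{-8\zeta}/4$.*

*(b) If $k'/l-\log k\to-\infty$, then $\Psi_{k'}^{S\text{-}RP}\to\alpha$.*

Thus the recommendation $l=\sqrt p$ is covered by Theorem 3 when $p=o\{(k/\log k)^2\}$, but can lose all power once $p\ge(1+\delta)(k/\log k)^2$. The reason is that S-RP discards some covariates entirely. In the main simulations of Liu, Zhao and Huang (2023), each covariate is discarded with probability between 0.44 and 0.87. Their covariance matrices have uniformly random eigenvectors, so no single covariate is essential there.

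### 3.4. Strict improvement on the normal projection

The inequality in Corollary 1 cannot be reversed.

**Theorem 5.** *Suppose Assumption 2 and D1 hold, $p\ge3k$, and $k'/k\to1$. If $\zeta\to\infty$ and $\zeta\le(\log k)/3$, there is a sequence of alternatives along which $\Psi_{k'}^{H\text{-}RP}\to1$ and $\Psi_k^{RP}\to\alpha$.*

In this sense, the normal projection is asymptotically inadmissible among projections with $\{1+o(1)\}k$ columns. The alternatives in Theorems 4 and 5 have very ill-conditioned covariance matrices, and we do not claim a gain for typical designs.

## 4. Testing Partial Regression Coefficients

Consider $y=\alpha_0\mathbf 1+X_1\beta_1+X_2\beta_2+e$ and the hypothesis $\beta_2=0$. Suppose $(\mathbf 1,X_1)$ has full column rank $p_1+1$. Put $N=n-1-p_1$, and let the $N$ columns of $O$ be an orthonormal basis of its orthogonal complement. We project $X_2$ and apply the partial F-test.

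**Corollary 2.** *Suppose the errors are as in Assumption 2, $N\to\infty$, and $k/N\to\rho\in(0,1)$. For jointly normal covariates, let $\Sigma=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. For a fixed design, let $\Sigma=X_2^\top OO^\top X_2/N$, and assume $\beta_2^\top\Sigma\beta_2/\sigma^2\le CN^{-1/2}$. Then Theorem 3 and Corollary 1 hold for the partial test, with $(N,\beta_2)$ in place of $(n,\beta)$.*

## 5. Application to Low-Rank Approximation

Let $A$ be a matrix with $p$ columns, let $A_r$ be its best rank-$r$ approximation, and let $\Pi_{AP}$ project onto the column space of $AP$. For normal $P$, Halko, Martinsson and Tropp (2011) bounded the mean of $\|A-\Pi_{AP}A\|_F^2$ by $\{1+r/(k-r-1)\}\|A-A_r\|_F^2$. Essentially the same constant holds at a sparsity free of all dimensions.

**Corollary 3.** *For every $\delta\in(0,1)$, there is a constant $\zeta_0(\delta)$ with the following property. For every hashed projection with $\zeta\ge\zeta_0(\delta)$, every $A$, and every $r\le(1-\delta)k$, with probability at least $1-\delta$,*

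$$\|A-\Pi_{AP}A\|_F^2\le(1+\delta)\frac{k}{k-r}\|A-A_r\|_F^2.$$

## 6. Conclusion

Under our assumptions, a data-independent projection with $\{1+o(1)\}k$ columns can preserve the power of the normal projection uniformly with any diverging number of entries per covariate, but not with a bounded number. The sparse projection with independent entries needs a logarithmic number. We have not obtained a practical numerical value for $\zeta$, or the exact logarithmic threshold for S-RP. The power statements use normal errors, whereas Theorems 1 and 2 and Corollary 3 involve no model for the data.

## Supplementary Material

### S1. Preliminaries

Let $V$ have rows $v_j^\top$, and put $D=V^\top V$. Let $C_1$ be a hashing block, or a $p\times b$ matrix such that $\sqrt bC_1$ has entries as in P2, with $b\ge l$. Put $W=V^\top C_1C_1^\top V$. Expanding the square gives

$$EW^2=D^2+b^{-1}\Big\{(\operatorname{tr}D)D+D^2+\kappa\sum_j|v_j|^2v_jv_j^\top\Big\},$$

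where $\kappa=-2$ in the first case and $\kappa=l-3$ in the second. Since $|v_j|^2\le\|D\|$,

$$EW=D,\qquad EW^2\preceq(3\|D\|+b^{-1}\operatorname{tr}D)D.\tag{S.1}$$

Applying this to single columns and using Minkowski's inequality gives

$$E\{\operatorname{tr}(BW)\}^2\le4\{\operatorname{tr}(BD)\}^2\qquad(B\succeq0).\tag{S.2}$$

We also use the bounded differences inequalities (McDiarmid (1989)). If $Z$ is a function of independent variables, and changing the $j$th variable changes $Z$ by at most $c_j$, then $\operatorname{Var}Z\le\sum c_j^2$ and $\Pr(Z-EZ>t)\le\exp(-2t^2/\sum c_j^2)$.

### S2. Proof of Lemma 1

We hash the covariates one at a time, and track how close the leverages of the $2b$ projected coordinates are to one. The recursion in Step 4 is in the spirit of the cavity method for ranks of sparse matrices (Bordenave, Lelarge and Salez (2011)). In this section, constants are absolute, $b$ is large, $d\le b$, and $o(1)$ refers to $b\to\infty$, uniformly in everything else.

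Let $s_j\in\mathbb R^{2b}$ be the $j$th row of $(C_1,C_2)$. These vectors are independent and symmetric, with $|s_j|^2=2$ and $Es_js_j^\top=I/b$. For $J\subset\{1,\dots,p\}$, define

$$Y_J=\sum_{j\in J}s_jv_j^\top,\qquad A_J=I-(1-4\eta)\sum_{j\in J}v_jv_j^\top\succeq\eta I,$$

$$G_J=(Y_J^\top Y_J+A_J)^{-1},\qquad Q_J=I-Y_JG_JY_J^\top=(I+Y_JA_J^{-1}Y_J^\top)^{-1}.$$

Then $G_\emptyset=I$, and $G_{\{1,\dots,p\}}$ is the inverse in the lemma. For $0\preceq Q\preceq I$, put

$$L(Q)=\frac1b\sum_{i=1}^{2b}\frac{1-Q_{ii}}{Q_{ii}+\eta},\qquad\text{so that}\qquad|L(Q)-L(Q')|\le\frac{2\|Q-Q'\|_*}{b\eta^2}.$$

Call $J$ *good* if $L(Q_J)\le1/2$. If $J$ is good, $0\preceq Q\preceq Q_J$, and $Q_J-Q$ has rank at most two, then $L(Q)\le1$.

*Step 1: concentration.* Changing $s_j$ changes $U=Y_JA_J^{-1/2}$ by a rank-one matrix of norm at most $C|v_j|\eta^{-1/2}$. We have $\|(I+UU^\top)^{-1}U\|\le1/2$. By the resolvent identity, $(I+UU^\top)^{-1}$ and $(I+U^\top U)^{-1}$ therefore change by at most $C|v_j|\eta^{-1/2}$ in nuclear norm.

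Thus $L(Q_J)$ changes by at most $C|v_j|\eta^{-5/2}/b$, and $\operatorname{tr}(DG_J)$ by at most $C|v_j|\eta^{-3/2}$. Since $\sum|v_j|^2=d$,

$$\Pr\{L(Q_J)>EL(Q_J)+1/4\}\le e^{-c\sqrt b},\qquad\operatorname{Var}\{\operatorname{tr}(DG_J)\}=o(b^2).\tag{S.3}$$

*Step 2: inverse moments.* Fix $Q$ with $L(Q)\le1$. Let $s$ be distributed as $s_j$, with nonzero positions $i$ and $i'$, and put $q_0=s^\top Qs+3\eta$. Given either position, $|Q_{ii'}|>\eta/2$ has probability at most $4/(b\eta^2)$, because the rows of $Q$ have norm at most one. Outside this event, $q_0\ge(Q_{ii}+\eta)+(Q_{i'i'}+\eta)$. On it, $q_0\ge3\eta$.

Use $1/(x+\eta)\le1+(1-x)/(x+\eta)$ and $1/(x+y)\le(1/x+1/y)/4$. Since $b\eta^3\to\infty$, we obtain

$$E(q_0^{-1}\mid i)\le3,\qquad E(q_0^{-1}\mid i')\le3,\qquad Eq_0^{-1}\le\frac{2+L(Q)}4+o(1)\le\frac45.\tag{S.4}$$

*Step 3: hashing one covariate.* Fix $j\notin J$, and write $Y,G,Q,v,s$ for $Y_J,G_J,Q_J,v_j,s_j$. Let $G_+=G_{J\cup\{j\}}$. For a vector $\phi$, put

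$$a=v^\top Gv,\qquad t=s^\top YGv,\qquad q=s^\top Qs+4\eta,$$

$$F=\phi^\top G\phi,\qquad f=v^\top G\phi,\qquad g=s^\top YG\phi.$$

Since $A_J\succeq vv^\top$ and $GY^\top YG\preceq G$, we have $a\le1$, $|YGv|^2\le a$, and $|YG\phi|^2\le F$. Also $t^2\le2a$, $f^2\le aF$, and $4\eta\le q\le3$. The rank-two Woodbury formula gives

$$\phi^\top G_+\phi-F=\frac{ag^2-2(1+t)fg-(q-1)f^2}{R},\qquad R=(1+t)^2+(q-1)a,\tag{S.5}$$

where $R=\det G/\det G_+>0$.

Define $Q^0$ by

$$s^\top Q^0s=\min_y\big[|s+Yy|^2+y^\top\{A_J-(1-\eta)vv^\top\}y\big],$$

and put $q_0=s^\top Q^0s+3\eta$. Then $0\preceq Q^0\preceq Q$, the difference has rank at most one, and $q_0\le q$. We claim that

$$v^\top G_+v=a/R,\qquad q_0/32\le R\le8.\tag{S.6}$$

The identity is (S.5) with $\phi=v$, and the upper bound is immediate. If $a\le1/32$, then $|t|\le1/4$ and $R\ge1/2$. Otherwise, note that $y^\top G_+^{-1}y\ge q_0$ whenever $v^\top y=1$. Hence $a/R\le1/q_0$, which proves the claim. This argument is deterministic, and applies to any matrix $Y$ and any $s$ with $|s|^2\le2$.

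Now average (S.5) over $s$, assuming that $J$ is good, so that (S.4) applies to $Q^0$. For the first term, write $z=YG\phi$. Then $g^2\le2z_i^2+2z_{i'}^2$, so

$$E_s(ag^2/R)\le32a\,E_s(g^2/q_0)\le192\,aF/b.$$

For the second term, replace $s$ by $-s$. This changes the signs of $t$ and $g$ and preserves $q$. By (S.6), it changes $(1+t)/R$ by at most $C|t|\eta^{-2}$. Since $E_st^2\le a/b$ and $E_sg^2\le F/b$,

$$\big|E_s\{2(1+t)fg/R\}\big|\le C\eta^{-2}|f|\sqrt{aF}/b\le aF/b+Cf^2/(b\eta^4).$$

For the third term, let $R_0=1+(q-1)a$, which lies between $1$ and $q$. Then $(q-1)/R_0\ge1-1/q$ and $|R^{-1}-R_0^{-1}|\le C|t|\eta^{-2}$. Therefore

$$E_s\{(q-1)/R\}\ge1/5-C\eta^{-2}b^{-1/2}.$$

Because $b\eta^4\to\infty$, the total coefficient of $f^2$ in these bounds is negative.

If $J$ is not good, the bound on the second term still holds. The other two terms are at most $CaF/\eta$, by (S.6). In all cases,

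$$E_sG_+\preceq(1+\omega)G,\qquad\omega=C'a\,\big(b^{-1}+\eta^{-1}1\{J\text{ is not good}\}\big).\tag{S.7}$$

*Step 4: induction.* We prove by induction on $|J|$ that $J$ is good with probability at least $1-e^{-c\sqrt b}$. This is clear for $J=\emptyset$. Assume it for all proper subsets of $J$.

Add the elements of $J$ in increasing order. Let $\theta$ be the running product of the factors $e^{-\omega}$. By (S.7), $\theta G$ is a matrix supermartingale starting at $I$. The step that adds $j$ decreases $\theta$ by at most $\theta\omega$. Before that step, $E(\theta a)\le|v_j|^2$ and $a\le|v_j|^2/\eta$. Summing over the steps gives

$$E(\theta G_J)\preceq I,\qquad E(1-\theta)\le C'd\,(b^{-1}+\eta^{-2}e^{-c\sqrt b})\le2C'd/b.\tag{S.8}$$

For small $c_0$, Markov's inequality shows that $\theta\ge1/2$ and $\theta\operatorname{tr}(DG_J)\le4d$ hold together with probability at least $1/2$. The variance bound in (S.3) then gives

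$$E\operatorname{tr}(DG_J)\le8d+o(b).\tag{S.9}$$

Let $r_i^\top$ be the $i$th row of $Y_J$, and let a superscript $(i)$ indicate deletion of that row. Then $\{1-(Q_J)_{ii}\}/(Q_J)_{ii}=r_i^\top G_J^{(i)}r_i$. Given all positions, the signs in row $i$ are independent of $G_J^{(i)}$. Hence

$$EL(Q_J)\le\frac1{b^2}\sum_{j\in J}\sum_{i=1}^{2b}E\big\{v_j^\top G_J^{(i)}v_j\mid(s_j)_i\ne0\big\}.\tag{S.10}$$

Fix $j$, and put $J'=J\setminus\{j\}$. Once row $i$ is deleted, $s_j$ has one remaining entry, at a uniform position $i'$ in the other block. Applying (S.6) to this reduced system gives

$$v_j^\top G_J^{(i)}v_j\le\frac{32\,v_j^\top G_{J'}^{(i)}v_j}{\tilde Q_{i'i'}+3\eta}.$$

Here $\tilde Q$ is the Schur complement at entry $(i,i)$ of the matrix $Q^0$ for $(J',j)$, padded with zeros. Thus $0\preceq\tilde Q\preceq Q_{J'}$, and the difference has rank at most two. If $J'$ is good, the average of the right side over $i'$ is at most $64\,v_j^\top G_{J'}^{(i)}v_j$. Otherwise, we bound the left side by $|v_j|^2/\eta$.

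Next, apply the identity $G^{(i)}-G=Gr_ir_i^\top G^{(i)}$ to the system $J'$. The Cauchy–Schwarz inequality gives

$$\frac1b\sum_iv_j^\top G_{J'}^{(i)}v_j\le2v_j^\top G_{J'}v_j+\frac{|v_j|^2\|Y_{J'}\|_F}{b\eta^{3/2}}.$$

We have $E\|Y_{J'}\|_F\le\sqrt{2d}$. By (S.6), $v_j^\top G_{J'}v_j\le8v_j^\top G_Jv_j$. Substituting into (S.10) and using (S.9),

$$EL(Q_J)\le1024\,E\operatorname{tr}(DG_J)/b+o(1)\le8192c_0+o(1)\le1/4$$

for small $c_0$ and large $b_0$. Now (S.3) completes the induction. The lemma is (S.8) with $J=\{1,\dots,p\}$. ∎

### S3. Proof of Theorem 1

Under P2, put $b=\lceil l\rceil$ and $\zeta=\lfloor k/b\rfloor$, and keep only $\zeta b$ columns. This is a fraction $1-o(1)$ of the columns, so after decreasing $\delta$ we may assume $k=\zeta b$. In this case $\log b=o(\zeta)$.

In both cases,

$$M(V)=\varepsilon(I-D)+\zeta^{-1}\sum_{t=1}^\zeta W_t,$$

where the $W_t$ are independent and satisfy (S.1). Let $\mathcal F_t$ be generated by the first $t$ blocks. We may assume $D\ne0$ and $\operatorname{tr}B=1$. Constants now depend only on $\varepsilon$ and $\delta$.

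*Step 1: exchanging the ridge term.* Put

$$\Lambda=(1-\delta/2)/\varepsilon,\qquad\Lambda_2=(1-\delta/4)/\varepsilon,\qquad\tau=(\Lambda-1)k.$$

Choose $c\in(0,1/2)$ so that $\Lambda_1=(\Lambda+2c)/(1-c)<\Lambda_2$. Starting from $x_0=\varepsilon$ and $K_0=\varepsilon(I-D)$, define

$$w_t=\min(\zeta^{-1},cx_t),\qquad x_{t+1}=x_t-w_t/\Lambda_2,$$

$$K_{t+1}=K_t+w_tW_{t+1},\qquad G_t=(K_t+x_tD)^{-1}.$$

Then $G_0=I/\varepsilon$ and $\|G_t\|\le1/x_t$. Run this for $t_*=\lfloor(1-\delta/8)\zeta\rfloor$ steps. At most $(1-\delta/4)\zeta$ of them have $w_t=1/\zeta$, and the others multiply $x_t$ by $1-c/\Lambda_2$. Thus $x_{t_*}\le e^{-c_2\zeta}$ for some $c_2>0$ and all large $\zeta$.

Let $\nu$ be the first $t\le t_*$ with $\operatorname{tr}(DG_t)>\tau$, and set $\nu=\infty$ if there is none. Suppose $t<\nu$. Put $G'=(K_t+x_{t+1}D)^{-1}$, and let $D'=G'^{1/2}DG'^{1/2}$ and $W'=G'^{1/2}W_{t+1}G'^{1/2}$. Since $G'\preceq G_t/(1-c)$, we have $\operatorname{tr}D'\le\tau/(1-c)$. Also $\|D'\|\le1/x_{t+1}$. Therefore (S.1) gives

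$$E\{w_tW'+(w_tW')^2\mid\mathcal F_t\}\preceq\Lambda_1w_tD'.$$

The scalar inequality $y/(1+y)\ge2y/\Lambda_1-(y+y^2)/\Lambda_1^2$, valid for $y\ge0$, now yields

$$E(G_{t+1}\mid\mathcal F_t)\preceq G'-(w_t/\Lambda_1)G'DG'.$$

Moreover, $G_t=G'^{1/2}(I+w_tD'/\Lambda_2)^{-1}G'^{1/2}$. It follows that $G_t\succeq G'-(w_t/\Lambda_2)G'DG'$ and $G_tDG_t\preceq G'DG'$. With $c_1=1/\Lambda_1-1/\Lambda_2$, we obtain

$$E(G_{t+1}\mid\mathcal F_t)\preceq G_t-c_1w_tG_tDG_t\qquad\text{on }\{t<\nu\}.\tag{S.11}$$

*Step 2: from expectation to probability.* Let $Z_t=\operatorname{tr}(BG_t)$. By (S.11),

$$\sum_{t<t_*}w_tE\{\operatorname{tr}(BG_tDG_t);\,t<\nu\}\le C.$$

The sum of $w_t/x_t$ over the times with $x_t\ge\zeta^{-1/5}$ is at least a constant multiple of $\log\zeta$. Hence there is a deterministic time $T$, depending on $B$, with

$$x_T\ge\zeta^{-1/5},\qquad x_TE\{\operatorname{tr}(BG_TDG_T);\,T<\nu\}\le C/\log\zeta.\tag{S.12}$$

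We have $0\preceq G'-G_{t+1}\preceq w_tG'W_{t+1}G'$. By (S.2), $\operatorname{Var}(Z_{t+1}\mid\mathcal F_t)\le C\zeta^{-2}x_T^{-4}$ for $t<T$. These variances sum to $O(\zeta^{-1/5})$, and the drift is nonpositive before $\nu$. Thus

$$Z_{T\wedge\nu}\le1/\varepsilon+o_P(1).\tag{S.13}$$

Suppose now that $\theta\in[0,1]$ tends to one in probability, and that a random matrix $G_*\succ0$ satisfies, on $\{T<\nu\}$,

$$E(\theta G_*\mid\mathcal F_T)\preceq G_T,\qquad G_*^{-1}\preceq G_T^{-1}+\Gamma.\tag{S.14}$$

Here $\Gamma$ is a combination of the $W_t$, $t>T$, with deterministic nonnegative weights of sum at most $Cx_T$. Put $Z_*=\operatorname{tr}(BG_*)$. Since $G_*\succeq G_T-G_T\Gamma G_T$,

$$Z_T-\theta Z_*\le(1-\theta)Z_T+\operatorname{tr}(BG_T\Gamma G_T).$$

Let $\mathcal E=\{T<\nu,\ Z_T\le2/\varepsilon\}$. By (S.12) and (S.14),

$$E\{(\theta Z_*-Z_T)_+;\mathcal E\}\le E\{(Z_T-\theta Z_*)_+;\mathcal E\}\le2E(1-\theta)/\varepsilon+C/\log\zeta\to0.$$

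Together with (S.13), this shows that

$$Z_*\le1/\varepsilon+o_P(1)\qquad\text{on }\{T<\nu\}.\tag{S.15}$$

Take $G_*=G_{t_*\wedge\nu}$ and $\theta=1$. Condition (S.14) holds because $\sum_{t\ge T}w_t\le\Lambda_2x_T$. With $B=D/\operatorname{tr}D$, (S.13) and (S.15) give

$$\operatorname{tr}(DG_{t_*\wedge\nu})\le\{1/\varepsilon+o_P(1)\}\operatorname{tr}D.$$

Since $\operatorname{tr}D/\varepsilon\le\tau-\delta k/(2\varepsilon)$, we conclude that $\Pr(\nu\le t_*)\to0$.

*Step 3: removing the ridge term.* Return to a general $B$. We construct $G_*=(K_*+x_*D)^{-1}$ and $\theta\to1$ satisfying (S.14), with

$$K_*\preceq M(V),\qquad x_*\operatorname{tr}(DG_*)=o_P(1).\tag{S.16}$$

If $b\le e^{c_2\zeta/2}$, take $G_*=G_{t_*}$ and $\theta=1\{\nu>t_*\}$. This works because $x_{t_*}\tau\le e^{-c_2\zeta}\zeta b/\varepsilon\to0$. In particular, it covers P2.

Otherwise the blocks are hashing blocks and $b\ge b_0$. Starting from the same $G$ and $\theta$, perform ten further rounds. Each round takes two unused blocks, with matrices $W$ and $\bar W$, and replaces $(K,x)$ by $(K+xW+x\bar W,\,4\eta x)$. All weights are at most $1/\zeta$, and $t_*+20\le\zeta$, so $K\preceq M(V)$ throughout.

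If $\operatorname{tr}(DG)>\zeta k$ at the start of a round, set $\theta=0$. Otherwise, apply Lemma 1 conditionally to $\sqrt x\,VG^{1/2}$. This matrix has norm at most one and satisfies $d/b\le\zeta^2e^{-c_2\zeta}\to0$. Multiply $\theta$ by the factor from the lemma. Then $\theta G$ remains a supermartingale, so $E\{\theta\operatorname{tr}(DG)\}\le k/\varepsilon$.

By induction over the rounds and Markov's inequality, $\theta\to1$ in probability, and $\operatorname{tr}(DG)\le\zeta k$ with probability tending to one. Since $\eta^{10}=1/b$, on this event the last round ends with

$$x_*\operatorname{tr}(DG_*)\le4^{10}\zeta^2e^{-c_2\zeta}\to0.$$

The added weights sum to at most $20x_{t_*}$, so (S.14) and (S.16) hold.

Finally, $x_*D\preceq x_*\operatorname{tr}(DG_*)G_*^{-1}$. Hence $M(V)\succeq\{1-o_P(1)\}G_*^{-1}$, and (S.15) proves the theorem. ∎

### S4. Proofs of Theorem 2 and Corollary 3

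Put $u=\Sigma^{1/2}\beta$, and let $\Pi$ project onto the column space of $\Sigma^{1/2}P$. Then $\Delta^2(P)=|\Pi u|^2$. For $\lambda>0$, put $D=\Sigma(\Sigma+\lambda I)^{-1}$ and $V=D^{1/2}$. We have

$$I-\Pi\preceq\varepsilon\lambda(\Sigma^{1/2}PP^\top\Sigma^{1/2}+\varepsilon\lambda I)^{-1}=\varepsilon(I-D)^{1/2}M(V)^{-1}(I-D)^{1/2}.\tag{S.17}$$

*Proof of Theorem 2(a).* We may assume $u\ne0$. Choose $\lambda>0$ so that $\operatorname{tr}D\le(1-\delta)k$ and $s^2:=u^\top Du\ge(1-\delta/3)\mathcal S((1-\delta)k)$. The value in (2.2) works when it exists, and a sufficiently small value works otherwise.

Let $\phi=(I-D)^{1/2}u$, and append a column to form $\tilde V=(V,\,V\phi/s)$. Since $V\phi=(I-D)^{1/2}Vu$ and $|Vu|=s$, we have $\tilde V\tilde V^\top\preceq I$ and $\|\tilde V\|_F^2\le(1-\delta)k+1$.

Apply Theorem 1 to $\tilde V$, with both parameters equal to $\varepsilon=\delta/3$. With probability tending to one, the last diagonal entry $\gamma$ of $M(\tilde V)^{-1}$ satisfies $\varepsilon\gamma\le1+\delta/3$. Minimizing the quadratic form of $M(\tilde V)$ over vectors with last coordinate one gives

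$$\frac1\gamma=\frac{\varepsilon}{s^2}\big\{s^2+|\phi|^2-\varepsilon\phi^\top M(V)^{-1}\phi\big\}\le\frac{\varepsilon\,\Delta^2(P)}{s^2}.$$

The inequality uses $s^2+|\phi|^2=|u|^2$ and (S.17). Thus $\Delta^2(P)\ge s^2/(1+\delta/3)$, which proves (a). ∎

*Proof of Theorem 2(b).* The claim is trivial if $u=0$ or $\operatorname{rank}\Sigma\le(1+\delta)k$. Otherwise, choose $\lambda$ with $\operatorname{tr}D=(1+\delta)k$, and rescale so that $\lambda=1$.

Let $R$ project onto $(Du)^\perp$, and put $\Sigma'=\Sigma^{1/2}R\Sigma^{1/2}$ and $f=\Sigma^{1/2}(I-D)u$. Because $R\Sigma^{1/2}f=RDu=0$, the normal vector $P^\top f$ is independent of $P^\top\Sigma^{1/2}R$. Let $y=R\Sigma^{1/2}P(P^\top\Sigma'P)^{-1}P^\top f$. Then $y\perp Du$ and $\Pi\{(I-D)u-y\}=0$, so

$$\Delta^2(P)\le|Du|^2+|y|^2=u^\top D^2u+u^\top D(I-D)u\cdot g^\top(P^\top\Sigma'P)^{-1}g,$$

where $g=P^\top f/|f|\sim\mathcal N(0,I/k)$. It suffices to show that the last factor is at most one with probability tending to one.

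Truncate the eigenvalues of $\Sigma'$ at a constant $\kappa=\kappa(\delta)$. This increases the factor. Call the truncated eigenvalues $d_j$, and put $N(x)=\sum_jd_j/(d_j+x)$. By interlacing, $N(1)\ge(1+\delta/2)k$ for large $\kappa$ and $k$. The increased factor has the law of

$$Z=g^\top\Big(\sum_jd_jg_jg_j^\top\Big)^{-1}g,$$

where $g,g_1,\dots,g_p$ are independent $\mathcal N(0,I/k)$ vectors.

The Sherman–Morrison formula gives $k=\sum_jd_jZ_j/(1+d_jZ_j)$, where $Z_j=g_j^\top(\sum_{i\ne j}d_ig_ig_i^\top)^{-1}g_j$ is stochastically larger than $Z$. Hence

$$EN(1/Z)\le k.\tag{S.18}$$

By rotational invariance, $1/Z$ has the law of $\xi/|g|^2$. Here $\xi$ is the squared distance from one $\mathcal N(0,\operatorname{diag}(d_j)/k)$ vector to the span of $k-1$ independent copies. Given the copies, $\xi$ has some mean $\mu$ and variance at most $2\kappa\mu/k$. Replacing one copy changes $\mu$ by at most $\kappa/k$. Therefore $\operatorname{Var}\xi\le(2\kappa E\xi+\kappa^2)/k$, and $1/Z=E\xi+o_P(1+E\xi)$.

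If $E\xi\le1+\delta/8$ along a subsequence, then

$$EN(1/Z)\ge\{1-o(1)\}\frac{N(1)}{1+\delta/4}>k,$$

contradicting (S.18). Hence $E\xi>1+\delta/8$ eventually, and $\Pr(Z\le1)\to1$. ∎

*Proof of Corollary 3.* We may replace $A$ by $\Sigma^{1/2}$, where $\Sigma=A^\top A$. Put $k_1=(1-2\varepsilon)k$, with $\varepsilon$ small relative to $\delta^2$.

If $\operatorname{rank}\Sigma\le k_1$, apply Theorem 1 to an orthonormal basis $V$ of its range. Then $V^\top P$ has full row rank, and the error is zero.

Otherwise, choose $\lambda$ with $\operatorname{tr}D=k_1$. By (S.17) and Theorem 1 with $B=\Sigma(I-D)=\lambda D$, the squared error is at most $(1+\varepsilon)\lambda k_1$ with probability tending to one. Finally, $k_1\le r+\|A-A_r\|_F^2/\lambda$ and $k_1-r\ge(1-2\varepsilon/\delta)(k-r)$. ∎

### S5. Proofs of Theorem 3 and Corollaries 1 and 2

Condition on $P$. Under D1, the regression on the projected covariates and any appended columns is a normal linear model. Thus $T_n$ has a noncentral $F_{k,n-1-k}$ distribution with random noncentrality $h\chi^2_{n-1}$, where

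$$h=\frac{\Delta^2(P)}{\sigma^2+\beta^\top\Sigma\beta-\Delta^2(P)}.$$

If $\sqrt nh$ is bounded, the central limit theorem shows that $T_n-1$ is asymptotically normal, with mean $h/\rho$ and variance $2/\{n\rho(1-\rho)\}$. The power increases with $h$, so it tends to one if $\sqrt nh\to\infty$. By a subsequence argument, the conditional power is $\pi_n\{\Delta^2(P)\}+o(1)$, uniformly.

Under D2, condition also on any appended columns, and put $s=|H_kX_c\beta|^2/n$. The two sums of squares in (2.1), divided by $\sigma^2$, are independent chi-squared variables. Their noncentralities are $ns/\sigma^2$ and $n(\beta^\top\Sigma\beta-s)/\sigma^2$, both $O(\sqrt n)$. The same limit theorem gives conditional power $\pi_n(s)+o(1)$. Here $s\ge\Delta^2(P)$. Equality holds almost surely for normal $P$, because columns are then appended only if $X_cP$ already spans the range of $X_c$.

In both cases, $\pi_n$ is increasing, and $\pi_n((1-\delta')s)-\pi_n(s)\to0$ as $\delta'\to0$, uniformly in $n$, the parameters, and $s\in[0,\beta^\top\Sigma\beta]$. Theorem 3 now follows from Theorem 2, with part (a) applied for arbitrarily small $\delta'\le\delta$.

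For Corollary 1, choose $\delta_n\to0$ slowly enough that both uniform statements in Theorem 2 remain valid. Let $k'$ be the least multiple of $\zeta$ with $(1-\delta_n)k'\ge(1+\delta_n)k$, and use the same power formulas.

For Corollary 2, note that $O^\top y=O^\top X_2\beta_2+O^\top e$. In the normal case, the rows of $O^\top X_2$ are i.i.d. $\mathcal N(0,\Sigma)$ given $X_1$. The preceding arguments therefore apply with $N$ in place of $n-1$. ∎

### S6. Proofs of Theorems 4 and 5

In each construction, $\sigma^2=\beta^\top\Sigma\beta=1$, and covariates that are not mentioned have variance zero. For each $n$, a variance $A$ is chosen sufficiently large. By Section S5, the conditional power tends to one with $n$ if $\Delta^2(P)=1$. For fixed $n$, it tends to $\alpha$ as $\Delta^2(P)\to0$.

*Proof of Theorem 4(a).* With probability at least $1/2$, $P$ has at most $2\zeta p$ nonzero entries. At least half its columns then have at most $4\zeta p/k'$ nonzero entries. Such a column vanishes on a uniformly chosen $k$-subset $J$ of the rows with probability at least $(1-8\zeta/k')^k$. Consequently, the submatrix $P_J$ satisfies

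$$E\operatorname{rank}P_J\le k\{1-e^{-8\zeta}/4+o(1)\}.$$

At most $\operatorname{rank}P_J$ rows of $P_J$ lie outside the span of its other rows. Hence there are deterministic $J$ and $j\in J$ such that row $j$ lies in that span with probability at least $e^{-8\zeta}/4-o(1)$.

Let the covariates in $J$ be independent, with variance one at $j$ and variance $A$ elsewhere. Let $\beta$ be the $j$th coordinate vector. Since $\operatorname{rank}\Sigma=k$, the normal projection has $\Delta^2=1$. If row $j$ is a combination of the other rows with coefficient vector $c$, then $\Delta^2(P)\le|c|^2/A$. Dominated convergence as $A\to\infty$ proves the claim. ∎

*Proof of Theorem 4(b).* Let the first $k-1$ covariates be independent $\mathcal N(0,A)$ variables. Let the $k$th be their sum plus an independent $f\sim\mathcal N(0,1)$, and choose $\beta$ so that $x^\top\beta=f$. Again, $\operatorname{rank}\Sigma=k$.

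If any of the first $k-1$ rows of $P$ vanishes, then $\Delta^2(P)\le1/(1+A)$. This event has probability tending to one, because the rows are independent and

$$k(1-1/l)^{k'}=\exp\{\log k-k'/l-o(1)\}\to\infty.\qquad∎$$

*Proof of Theorem 5.* Let the first $2k$ covariates be independent $\mathcal N(0,A)$ variables. Let the next $k$ all equal an independent $f\sim\mathcal N(0,1)$, and take $x^\top\beta=f$. For normal $P$, the first $2k$ rows have full column rank almost surely. Thus $\Delta^2(P)\to0$ as $A\to\infty$.

Now consider the first hashing block, which has $b=k'/\zeta$ columns. The expected number of columns that receive none of the first $2k$ covariates is $b(1-1/b)^{2k}\ge bk^{-0.7}\to\infty$. Their indicators are negatively correlated, so this number diverges in probability.

Fix an integer $m$, and take $m$ such columns. Since $k/b\to\infty$, all of them receive a copy of $f$ with probability tending to one. Given the positions, their signed sums are independent, and each vanishes with probability at most $1/2$. Since $m$ is arbitrary, some projected covariate is a nonzero multiple of $f$ with probability tending to one. On that event, $\Delta^2(P)=1$. ∎
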